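\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Neural\\
Gauss-Newton Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite-sample bound of
Ke, Zhang and Wen for Gauss-Newton Temporal Difference (GNTD) learning with a
two-layer ReLU network. Each GNTD step is a linear combination of gradients,
with one coefficient per state-action pair. We follow the running sum of these
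coefficients, which reduces the analysis to one perturbed linear contraction
and requires only scalar tail bounds. The argument covers every step size and
damping rate in $(0,1)$ and any number of iterations. It also shows that
damping causes no bias, and it improves the width error from $m^{-1/6}$ to
$m^{-1/2}$. Like the original proof, it needs a lower bound on the batch size.
A two-state example shows that the theorem is false without one.
\end{abstract}

\section{Introduction}

Estimating the Q function $Q^\pi$ of a fixed policy is a basic task in
reinforcement learning. Given a parameterization $Q(\theta)$ and the Bellman
operator $T^\pi$, many methods reduce at iteration $k$ the loss
\[
\|Q(\theta)-T^\pi Q(\theta^k)\|_\mu^2 ,
\]
where $\mu$ is the stationary distribution. Temporal difference (TD) learning
\cite{sutton} uses a stochastic gradient step. The GNTD method of Ke, Zhang
and Wen \cite{kzw} uses a damped Gauss-Newton step on a batch of samples.
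Their main result \cite[Theorem~3.2]{kzw} bounds the error of GNTD for a wide
two-layer ReLU network. It implies that
$\tilde{\mathcal O}(\varepsilon^{-1})$ samples suffice for
$\|Q(\theta^K)-Q^\pi\|_\mu^2\le\varepsilon$.

The proof in \cite{kzw} compares every stochastic step with a population step
in parameter space. It uses three quoted lemmas on wide networks, matrix and
vector concentration inequalities, and the Sherman-Morrison-Woodbury formula.
It then runs one recursion for the estimation error and a second for the
Bellman error. The second is summed to bound the length of the parameter path,
which keeps the network close to its initialization.

In this paper, we avoid the population step, the second recursion and its
summation. A GNTD step has the form $\beta(J^k)^*\alpha^k$, where $J^k$ is the
Jacobian and $\alpha^k$ is a function of the state-action pair. Let
$z^k=\beta\sum_{j<k}\alpha^j$, and let $G$ be the Gram operator of the
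infinitely wide network. While $z^k$ is bounded, most neurons keep their
activation pattern, their updates telescope, and
$Q(\theta^k)\approx Q(\theta^0)+Gz^k$. The error of this linear model
contracts up to a small perturbation. Since $G$ is invertible, $z^k$ then
remains bounded, and one induction proves the theorem.

\subsection{Contributions}
\begin{itemize}
\item We prove the bound of \cite[Theorem~3.2]{kzw} from three short
deterministic lemmas and scalar tail bounds. No result on neural networks or
TD learning is assumed.
\item The same proof gives a sharper bound, in which damping affects the
transient but leaves no residual error. A constant damping rate and width
$\tilde{\mathcal O}(\varepsilon^{-1})$ therefore suffice, in place of damping
$\mathcal O(\sqrt\varepsilon)$ and width $\Omega(\varepsilon^{-3})$.
\item The proof in \cite{kzw} restricts the number of iterations and the batch
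size, although the statement does not. We remove the first restriction, weaken
the second, and show that the second cannot be removed.
\end{itemize}

\subsection{Related Work}
The closest work is \cite{kzw}, and we know of no other proof of its main
theorem. Its results for linear and smooth approximation are not treated here.
Writing a Gauss-Newton or natural gradient step through the Gram matrix is
standard, both for regression \cite{cai,zmg} and for Q-learning \cite{achiam}.
The last paper also explains, to first order, why such a step imitates the
relaxed Bellman iteration. Counting the neurons that start near an activation
boundary is the method of \cite{li,du}, and the positivity of $G$ is due to
\cite{du}. The contraction of $T^\pi$ in the $\mu$-norm comes from
\cite{tvr97}. Scaled linear TD iterations that tolerate singular feature
matrices are studied in \cite{bertsekas}, and Lemma~\ref{lem:contract} is a
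quantitative statement of that kind.

Among later works, \cite{kwz} analyzes projected neural TD with smooth
activations by working in the span of the initial gradients. Second-order
methods for supervised training of wide networks are studied in
\cite{cayci,riedl}, and \cite{oberweis} bounds the time at which noisy training
leaves the lazy regime. Our bound for long runs, Lemma~\ref{lem:trap}, is
similar in spirit to the perceptron cycling theorem \cite{block}, but does not
use it.

\section{Gauss-Newton Temporal Difference Learning}

\subsection{Preliminaries}
Fix a policy $\pi$ in a finite Markov decision process with discount factor
$\gamma\in(0,1)$. Write $\X=\mathcal S\times\mathcal A$ for the set of
state-action pairs and $n=|\X|$. Let $r:\X\to[-R_{\max},R_{\max}]$ be the
reward and $P$ the transition matrix on $\X$ under $\pi$. Then
$T^\pi Q=r+\gamma PQ$, and its fixed point $Q^\pi$ satisfies
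$|Q^\pi|\le R_{\max}/(1-\gamma)$.

Each $x\in\X$ has a feature vector $\phi_x\in\R^d$ with $\|\phi_x\|\le1$. The
network is
\[
Q(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\psi(\phi_x^\top\theta_i),
\qquad \psi(t)=\max\{t,0\},
\]
with the convention $\psi'(0)=0$. The initial weights
$\theta_i^0\sim\mathcal N(0,\nu^2I)$ and the uniform signs $b_i\in\{-1,1\}$ are
independent. Only $\theta$ is trained.

\subsection{The GNTD Method}
At iteration $k=0,\dots,K-1$, draw $N$ independent transitions $(x_j,x_j')$
with $x_j\sim\mu$ and $x_j'\sim P(x_j,\cdot)$. Writing $Q^k=Q(\theta^k)$, the
method of \cite{kzw} with step size $\beta$ and damping rate $\omega$ is
\begin{equation}\label{eq:gntd}
\begin{cases}
\hat H^k=\frac1N\sum_{j}\nabla Q(x_j;\theta^k)\nabla Q(x_j;\theta^k)^\top,\\[2pt]
\hat g^k=\frac1N\sum_{j}\big(Q^k(x_j)-r(x_j)-\gamma Q^k(x_j')\big)
\nabla Q(x_j;\theta^k),\\[2pt]
\theta^{k+1}=\theta^k-\beta(\hat H^k+\omega I)^{-1}\hat g^k .
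\end{cases}
\end{equation}

\section{Convergence Results}\label{sec:results}

We use Assumptions 1 and 3 of \cite{kzw}.

\begin{assumption}\label{as:stat}
The distribution $\mu$ is stationary for $P$.
\end{assumption}

\begin{assumption}\label{as:feat}
The vectors $\phi_x$ are nonzero and pairwise nonparallel, and $\mu(x)>0$ for
all $x$.
\end{assumption}

Functions on $\X$ are elements of $L^2(\mu)$, with inner product
$\langle f,g\rangle_\mu=\sum_x\mu(x)f(x)g(x)$. Adjoints and operator norms
refer to this inner product and to the Euclidean one on parameters. Jensen's
inequality and Assumption~\ref{as:stat} give $\|P\|\le1$. For
$w\sim\mathcal N(0,\nu^2I)$, define
\[
\Gamma(x,y)=\E\big[\phi_x^\top\phi_y\one\{\phi_x^\top w>0,\ \phi_y^\top w>0\}\big],
\qquad (Gf)(x)=\sum_y\Gamma(x,y)\mu(y)f(y).
\]
The self-adjoint operator $G$ has the same spectrum as the matrix $G^\infty$
of \cite{kzw}. Its least eigenvalue $\lambda_0$ is positive and satisfies
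$2\lambda_0\le\min_x\mu(x)\le1/n$ (Lemma~\ref{lem:pos}).

One more constant is needed, but only for long runs. By equivalence of norms,
there is $\sigma\in(0,1]$ such that
\begin{equation}\label{eq:sigma}
\max_{x\in Y}|\phi_x^\top v|\ge\sigma\|v\|
\quad\text{for all nonempty $Y\subseteq\X$ and
$v\in\operatorname{span}\{\phi_x:x\in Y\}$}.
\end{equation}
Put $\kappa=(5/\sigma)^n$ and $\kappa_K=\min\{K,\kappa\}$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:stat} and \ref{as:feat}, there is a constant $C$,
depending only on $\lambda_0,\nu,R_{\max}$ and polynomial in $1/\lambda_0$,
with the following property. Let $\beta,\omega,\delta\in(0,1)$, $K\ge1$, and
\begin{equation}\label{eq:size}
m\ge\max\Big\{\frac{C}{(1-\gamma)^6\delta^2},\ \kappa_K^6\Big\},
\qquad N\ge\frac{C\log(2K/\delta)}{(1-\gamma)^2}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
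\|Q^K-Q^\pi\|_\mu\le\big(1-(1-\gamma)\beta\big)^K\|Q^0-Q^\pi\|_\mu
+\frac{C_2}{(1-\gamma)^2}
\Big(\frac{\log(NK/\delta)}{\sqrt N}+\omega+m^{-1/6}\Big),
\end{equation}
where $C_2=C(1+\|Q^0\|_\mu)$. On the same event, with $\tau=1+\omega/\lambda_0$
and $\rho=1-(1-\gamma)\beta/\tau$,
\begin{equation}\label{eq:sharp}
\|Q^K-Q^\pi\|_\mu\le\sqrt\tau\,\rho^K\|Q^0-Q^\pi\|_\mu
+\frac{C}{(1-\gamma)^2}
\Big(\frac{\log(2K/\delta)}{\sqrt N}
+\frac{\kappa_K\log(2/\delta)}{(1-\gamma)\sqrt m}\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the conclusion of \cite[Theorem~3.2]{kzw}, whose
constant $C_2$ also depends on $\lambda_0$ and grows with the initial error.
Since $\kappa_K\le\kappa$, our width condition holds for all $K$ under the
hypothesis $m=\Omega(|\mathcal S|^3|\mathcal A|^3/\delta^2)$ of that theorem,
with an implied constant that depends only on the problem.

The proof in \cite{kzw} uses two conditions that are absent from its
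statement. Its Lemma~4.9 is applied with $N\ge24\omega^{-2}\log(6mdK/\delta)$,
and its last step requires
\[
K\Big(\frac{\log(NK/\delta)}{\sqrt N}+\omega+m^{-1/6}\Big)
\]
to be sufficiently small. Up to constants, these conditions imply our bound on
$N$ and also $m\ge K^6\ge\kappa_K^6$. Thus all our constants are polynomial
throughout the range covered by that proof. The constant $\kappa$, which is
exponential in $n$, enters only for longer runs.

For fixed $\beta,\omega,\delta$, inequality \eqref{eq:sharp} gives
$\|Q^K-Q^\pi\|_\mu^2\le\varepsilon$ with $K=\mathcal O(\log(1/\varepsilon))$ and
$N,m=\tilde{\mathcal O}(\varepsilon^{-1})$. Finally, some lower bound on $N$ is
necessary.

\begin{proposition}\label{prop:batch}
There are a two-state problem satisfying Assumptions \ref{as:stat} and
\ref{as:feat}, parameters $\beta,\omega\in(0,1)$, and $c>0$ such that, for
$N=1$ and every $K$,
\[
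\liminf_{m\to\infty}\Pr\big(\|Q^K-Q^\pi\|_\mu>c\,2^{K/2}\big)\ge1/4 .
\]
\end{proposition}

For $N=1$ and $\delta=1/10$, the right side of \eqref{eq:main} is
$\mathcal O((1+\|Q^0\|_\mu)\log K)$, and $\E\|Q^0\|_\mu^2\le\nu^2$ at every
width. So \eqref{eq:main} fails in this example for large $K$ and $m$.

\section{Proof of Section \ref{sec:results}}

\subsection{Proof of Theorem \ref{thm:main}}

We first rewrite \eqref{eq:gntd}. For $w\in\R^d$, define
$F(w):\R^d\to L^2(\mu)$ and its adjoint by
\[
(F(w)v)(x)=\one\{\phi_x^\top w>0\}\,\phi_x^\top v,\qquad
F(w)^*f=\sum_x\mu(x)f(x)\one\{\phi_x^\top w>0\}\,\phi_x .
\]
We call $\one\{\phi_x^\top w>0\}$ the \emph{gate} $x$ of $w$. Note that
$\|F(w)\|\le1$ and $Q(\theta)=m^{-1/2}\sum_ib_iF(\theta_i)\theta_i$. The
Jacobian $J^k$ at $\theta^k$ has blocks $m^{-1/2}b_iF(\theta_i^k)$, so
\[
G^k:=J^k(J^k)^*=\frac1m\sum_iF(\theta_i^k)F(\theta_i^k)^*,
\qquad \|G^k\|\le1,\qquad \E G^0=G .
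\]
Let $\hat\mu^k(x,y)$ be the fraction of transitions in batch $k$ that equal
$(x,y)$. Set $\hat P^k(x,y)=\hat\mu^k(x,y)/\mu(x)$, and let $W^k$ be the
diagonal matrix of row sums of $\hat P^k$. Grouping equal samples gives
\[
\hat H^k=(J^k)^*W^kJ^k,\qquad
\hat g^k=-(J^k)^*\big(W^k(r-Q^k)+\gamma\hat P^kQ^k\big).
\]
The eigenvalues of $W^kG^k$ are nonnegative, because both factors are positive
semidefinite. We may therefore define $\alpha^k$ and $z^k$ by
\begin{equation}\label{eq:dual}
(W^kG^k+\omega I)\alpha^k=W^k(r-Q^k)+\gamma\hat P^kQ^k,
\qquad z^k=\beta\sum_{j<k}\alpha^j .
\end{equation}
The identity $(J^*WJ+\omega I)J^*=J^*(WJJ^*+\omega I)$ turns \eqref{eq:gntd}
into $\theta^{k+1}=\theta^k+\beta(J^k)^*\alpha^k$, that is,
\begin{equation}\label{eq:neuron}
\theta_i^{k+1}=\theta_i^k+\frac{b_i}{\sqrt m}F(\theta_i^k)^*(z^{k+1}-z^k).
\end{equation}

The first lemma treats the linear model, with everything else collected in a
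perturbation $\zeta^k$.

\begin{lemma}\label{lem:contract}
If $e^{k+1}=e^k+\beta G\alpha^k$ and
$(G+\omega I)\alpha^k=-(I-\gamma P)e^k+\zeta^k$ for $0\le k<t$, then
\[
\|e^t\|_\mu\le\sqrt\tau\,\rho^t\|e^0\|_\mu
+\frac{\tau}{1-\gamma}\max_{k<t}\|\zeta^k\|_\mu .
\]
\end{lemma}

\begin{proof}
Let $M=I+\omega G^{-1}$, so that $I\preceq M\preceq\tau I$, and put
$\langle f,g\rangle_M=\langle f,Mg\rangle_\mu$. With $S=I-M^{-1}(I-\gamma P)$,
the recursion reads $e^{k+1}=(1-\beta)e^k+\beta Se^k+\beta M^{-1}\zeta^k$. If
$\|f\|_M=\|g\|_M=1$, then $M-I\succeq0$ and $\|P\|\le1$ give
\begin{align*}
\langle g,Sf\rangle_M
&=\langle g,(M-I)f\rangle_\mu+\gamma\langle g,Pf\rangle_\mu\\
&\le\frac{(1-\|f\|_\mu^2)+(1-\|g\|_\mu^2)}2
+\gamma\,\frac{\|f\|_\mu^2+\|g\|_\mu^2}2\le1-\frac{1-\gamma}\tau .
\end{align*}
Since $\|M^{-1}\zeta\|_M\le\|\zeta\|_\mu$, it follows that
$\|e^{k+1}\|_M\le\rho\|e^k\|_M+\beta\|\zeta^k\|_\mu$. Iterate, and use
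$\|\cdot\|_\mu\le\|\cdot\|_M\le\sqrt\tau\|\cdot\|_\mu$.
\end{proof}

The next lemma bounds the movement of one neuron. When $K\le m^{1/6}$, as in
\cite{kzw}, one may replace $\kappa_K$ by $K$ throughout, and only the first
sentence of its proof is needed.

\begin{lemma}\label{lem:trap}
Let $z^0,\dots,z^t\in L^2(\mu)$ be any sequence of diameter at most $B$, and let
$w^{k+1}=w^k+F(w^k)^*(z^{k+1}-z^k)$ for $k<t$. Then
$\|w^t-w^0\|\le\min\{t,\kappa\}B$.
\end{lemma}

\begin{proof}
Each step has length at most $B$, which gives the bound $tB$.

Let $Y$ be the set of gates that are not constant on $w^0,\dots,w^{t-1}$. The
contributions of the other gates telescope, so
\begin{equation}\label{eq:tele}
w^k-w^0-F(w^0)^*(z^k-z^0)\in E:=\operatorname{span}\{\phi_x:x\in Y\}
\qquad(k\le t).
\end{equation}
We show by induction on $j$ that every path with $|Y|\le j$ satisfies
$\|w^t-w^0\|\le(5/\sigma)^jB$. If $Y$ is empty, \eqref{eq:tele} gives the bound
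$B$. Otherwise put $h=(5/\sigma)^{j-1}B$. Let $s$ be the first time before $t$
at which $|\phi_x^\top w^s|>h$ for some $x\in Y$, and let $s=t$ if there is
none.

We claim that $\|w^t-w^s\|\le h$. Suppose $s<t$. Let $l$ be the first time
after $s$ at which this gate $x$ changes, or $l=t$ if it never does. Gate $x$
is constant on $w^s,\dots,w^{l-1}$, so the induction hypothesis gives
$\|w^l-w^s\|\le h$. This is too small to change gate $x$. Hence $l=t$, which
proves the claim.

If $s=0$ we are done. If $s\ge1$, then $|\phi_y^\top(w^{s-1}-w^0)|\le2h$ for all
$y\in Y$. The component of $w^{s-1}-w^0$ in $E$ thus has norm at most
$2h/\sigma$, by \eqref{eq:sigma}. The component orthogonal to $E$ has norm at
most $B$, by \eqref{eq:tele}. Adding the step from $s-1$ to $s$ and the claim,
\[
\|w^t-w^0\|\le(2h/\sigma+B)+B+h\le5h/\sigma .\qedhere
\]
\end{proof}

Given $B>0$, call neuron $i$ \emph{stable} if
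$|\phi_x^\top\theta_i^0|>B\|\phi_x\|/\sqrt m$ for all $x$. Let $p(B)$ be the
fraction of neurons that are not stable.

\begin{lemma}\label{lem:linear}
If $t\le K$ and the sequence $z^0,\dots,z^t$ in \eqref{eq:dual} has diameter at
most $B$, then
\[
\|G^t-G^0\|\le p(B),\qquad \|Q^t-Q^0-G^0z^t\|_\mu\le2\kappa_KB\,p(B).
\]
\end{lemma}

\begin{proof}
Write $F_i=F(\theta_i^0)$. A displacement of at most $B/\sqrt m$ changes no
gate of a stable neuron. For such a neuron, \eqref{eq:neuron} and induction on
$k\le t$ give $\theta_i^k=\theta_i^0+b_iF_i^*z^k/\sqrt m$ and
$F(\theta_i^k)=F_i$. It therefore contributes nothing to either difference.

Any other neuron contributes at most $1/m$ to the first norm, since
$0\preceq F(w)F(w)^*\preceq I$. By Lemma~\ref{lem:trap}, applied to
$b_iz^k/\sqrt m$, it moves by at most $\kappa_KB/\sqrt m$. Its share of
$Q^t-Q^0$ thus has norm at most $\kappa_KB/m$, and its share of $G^0z^t$ has
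norm at most $B/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The symbol $\lesssim$ hides factors that depend only on
$\lambda_0,\nu,R_{\max}$, and never on $C$. Note that $n\le1/\lambda_0$ and,
as $\lambda_0\le1/2$, also $\sqrt\tau\le1/\lambda_0$. Set
\begin{gather*}
L=\log\frac{8n^2}\delta,\qquad
V=\nu\sqrt{2L}+\frac{R_{\max}}{1-\gamma},\qquad
B=\frac{4V}{\lambda_0^2},\\
\eta=\sqrt{\frac{\log(2K/\delta)}N}+\frac{\kappa_KV}{\sqrt m}.
\end{gather*}
Then $\sqrt L\lesssim V\lesssim\sqrt{\log(2/\delta)}/(1-\gamma)$. For $C\ge1$,
condition \eqref{eq:size} gives $\kappa_K\le m^{1/6}$ and
$(1-\gamma)m^{1/6}\ge\delta^{-1/3}$, so
\begin{equation}\label{eq:width}
\frac{\kappa_K\log(2/\delta)}{(1-\gamma)\sqrt m}
\le m^{-1/6}\delta^{1/3}\log(2/\delta)\le2m^{-1/6}.
\end{equation}
With \eqref{eq:size}, this yields $\eta\lesssim(1-\gamma)C^{-1/6}$. We can thus
make $\eta/(1-\gamma)$ as small as we need by choosing $C$ large.

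By Lemma~\ref{lem:conc}, with probability at least $1-\delta$ we have
$\|Q^0-Q^\pi\|_\mu\le V$ and
\begin{equation}\label{eq:event}
\|G^0-G\|+\kappa_K\,p(B)+\|W^k-I\|+\|\hat P^k-P\|\lesssim\eta
\qquad(0\le k<K).
\end{equation}
The rest of the proof is deterministic. Split $Q^k-Q^\pi=e^k+u^k$, where
\[
e^k=Q^0+Gz^k-Q^\pi,\qquad u^k=Q^k-Q^0-Gz^k .
\]
Then $e^{k+1}=e^k+\beta G\alpha^k$. Since $r=(I-\gamma P)Q^\pi$, equation
\eqref{eq:dual} becomes $(G+\omega I)\alpha^k=-(I-\gamma P)e^k+\zeta^k$, with
\begin{equation}\label{eq:zeta}
\zeta^k=(G-W^kG^k)\alpha^k+(W^k-I)(r-Q^k)+\gamma(\hat P^k-P)Q^k-(I-\gamma P)u^k .
\end{equation}

We show by induction that $\|e^k\|_\mu\le2V/\lambda_0$ for all $k\le K$. This
holds for $k=0$. Suppose that it holds for all $k\le t$, where $t\le K$. Since
$z^j-z^k=G^{-1}(e^j-e^k)$, the sequence $z^0,\dots,z^t$ has diameter at most
$B$. Lemma~\ref{lem:linear} and \eqref{eq:event} give
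\begin{equation}\label{eq:small}
\|G^k-G\|\lesssim\eta,\qquad \|u^k\|_\mu\lesssim\eta V,\qquad
\|Q^k\|_\mu\lesssim V\qquad(k\le t).
\end{equation}
Now let $t<K$ and $k\le t$. Then $\|W^kG^k-G\|\lesssim\eta$, so this norm is at
most $\lambda_0/2$ for large $C$. Hence
$\|(W^kG^k+\omega I)^{-1}\|\le2/\lambda_0$, and \eqref{eq:dual} gives
$\|\alpha^k\|_\mu\lesssim V$. Each of the four terms in \eqref{eq:zeta} now has
norm $\lesssim\eta V$. By Lemma~\ref{lem:contract},
\begin{equation}\label{eq:step}
\|e^{t+1}\|_\mu\le\sqrt\tau\,\rho^{t+1}\|e^0\|_\mu+\frac{C'\eta V}{1-\gamma},
\qquad C'\lesssim1 .
\end{equation}
The first term is at most $V/\lambda_0$, and so is the second for large $C$.
This closes the induction.

Use \eqref{eq:step} for $e^K$ and \eqref{eq:small} for $u^K$, and substitute
$\eta$ and the upper bound on $V$. This proves \eqref{eq:sharp}. To obtain
\eqref{eq:main}, let $\rho_0=1-(1-\gamma)\beta$. Then
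$\rho^K-\rho_0^K\le(\rho-\rho_0)\sum_{j\ge0}\rho^j=\tau-1$, so
\[
\sqrt\tau\,\rho^K\le\rho^K+(\tau-1)\le\rho_0^K+2\omega/\lambda_0 .
\]
Insert this in \eqref{eq:sharp}, and use
$\|e^0\|_\mu\le\|Q^0\|_\mu+R_{\max}/(1-\gamma)$, $N\ge2$ and \eqref{eq:width}.
After enlarging $C$, this is \eqref{eq:main}. Every factor hidden above is
bounded by a polynomial in $1/\lambda_0$, so $C$ can be chosen polynomial as
well.
\end{proof}

\subsection{Proof of Proposition \ref{prop:batch}}

As in the classical example of \cite{tvr96}, a state with a small feature
vector leads to a state with a large one. A Gauss-Newton step on a single
sample gives this transition too much weight.

\begin{proof}
Take one action and two states that alternate deterministically, with $\mu$
uniform and $r=0$, so that $Q^\pi=0$. Let $\|\phi_1\|=s=1/200$ and
$\|\phi_2\|=1$, with angle $\pi/3$ between them. Then $\Gamma(1,1)=s^2/2$,
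$\Gamma(2,2)=1/2$ and $\Gamma(1,2)=s/6$. Choose $\nu=1$, $\beta=\gamma=1/2$
and $\omega=s^2/2$.

Fix $K$ and let $m\to\infty$. By the central limit theorem, $Q^0$ converges in
law to a centered Gaussian vector $Z$. It is nondegenerate, because the
functions $\psi(\phi_1^\top w)$ and $\psi(\phi_2^\top w)$ are linearly
independent. The $2\times2$ matrices $W^kG^k+\omega I$ have bounded entries
and determinant at least $\omega^2$. Thus \eqref{eq:dual} bounds
$\|\alpha^k\|_\mu$ by a constant times $\|Q^k\|_\mu$. Also
$\|Q^{k+1}-Q^k\|_\mu\le\|\theta^{k+1}-\theta^k\|\le\|\alpha^k\|_\mu$, so
$z^0,\dots,z^K$ are bounded in probability. Lemmas \ref{lem:linear} and
\ref{lem:conc} now give $G^k\to G$ and $Q^k-Q^0-Gz^k\to0$ in probability.
Solving \eqref{eq:dual}, we find that $Q^K$ converges in law to $AZ$. Here
$A=A_{x_{K-1}}\cdots A_{x_0}$, the states $x_k$ are uniform and independent of
each other and of $Z$, and
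\[
A_xf=f+\beta\,\frac{\gamma f(x')-f(x)}{\Gamma(x,x)+\omega}\,\Gamma(\cdot,x),
\qquad x'=3-x .
\]
These are rank-one perturbations of the identity, so
\[
\det A_x=1+\beta\,\frac{\gamma\Gamma(1,2)-\Gamma(x,x)}{\Gamma(x,x)+\omega},
\qquad \det A_1=\frac34+\frac1{24s}>8,\qquad \det A_2\ge\frac12 .
\]
With probability at least $1/2$, at least half of the $x_k$ equal $1$. In that
case $\det A\ge2^K$, so $\|A\|\ge2^{K/2}$. If $v$ is a top right singular vector
of $A$, then $\|AZ\|_\mu\ge\|A\|\,|\langle v,Z\rangle_\mu|$. By nondegeneracy,
there is $c>0$ with $\Pr(|\langle v,Z\rangle_\mu|>c)\ge1/2$ for every unit
vector $v$. Hence $\Pr(\|AZ\|_\mu>c\,2^{K/2})\ge1/4$, and convergence in law
gives the claim.
\end{proof}

\appendix
\section{Supporting Lemmas}

Both lemmas are standard, and we include the proofs for completeness. The
first is essentially \cite[Theorem~3.1]{du}.

\begin{lemma}\label{lem:pos}
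Under Assumption~\ref{as:feat}, $0<2\lambda_0\le\min_x\mu(x)$.
\end{lemma}

\begin{proof}
Suppose $\langle f,Gf\rangle_\mu=\E\|F(w)^*f\|^2=0$. The map $w\mapsto F(w)^*f$
is locally constant off the hyperplanes $\phi_x^\perp$, so it vanishes there.
These hyperplanes are distinct, so we can cross $\phi_x^\perp$ at a point that
lies on no other. The jump there is $\pm\mu(x)f(x)\phi_x$, whence $f(x)=0$.
For the upper bound, the Rayleigh quotient of the indicator of $x$ is
$\mu(x)\|\phi_x\|^2/2$.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix $B>0$ and let $L=\log(8n^2/\delta)$. With probability at least $1-\delta$,
\begin{gather*}
\|Q^0\|_\mu\le\nu\sqrt{2L},\qquad \|G^0-G\|\le\sqrt{\frac Lm},\qquad
p(B)\le\frac{nB}{\nu\sqrt m}+\sqrt{\frac Lm},\\
\max\big\{\|W^k-I\|,\ \|\hat P^k-P\|\big\}
\le\frac1{\lambda_0^2}\sqrt{\frac{L+\log K}N}\qquad(0\le k<K).
\end{gather*}
\end{lemma}

\begin{proof}
With $g=\phi_x^\top\theta_i^0$, we have
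$\E e^{tb_i\psi(g)}=\E\cosh(t\psi(g))\le\E\cosh(tg)\le e^{t^2\nu^2/2}$. By
independence $\E e^{tQ^0(x)}\le e^{t^2\nu^2/2}$, and the Chernoff bound gives
$\Pr(|Q^0(x)|>\nu\sqrt{2L})\le2e^{-L}$.

For the other bounds we use Hoeffding's inequality \cite{hoeffding}: an
average of $\ell$ independent variables, each lying in an interval of length
one, deviates from its mean by more than $\sqrt{t/\ell}$ with probability at
most $2e^{-2t}\le2e^{-t}$.

First, each of the $n^2$ entries of the kernel of $G^0$ is such an average,
with $\ell=m$ and mean $\Gamma(x,y)$. Take $t=L$, and note that $\|G^0-G\|$ is
at most the largest deviation of an entry. Second, $p(B)$ is such an average.
Its mean is at most $nB/(\nu\sqrt m)$, because
$\phi_x^\top\theta_i^0/\|\phi_x\|$ has density at most $1/(2\nu)$. Take $t=L$
again. Third, each of the $n^2K$ numbers $\hat\mu^k(x,y)$ is such an average,
with $\ell=N$ and mean $\mu(x)P(x,y)$. Take $t=L+\log K$. If all these
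deviations are at most $\epsilon$, then Lemma~\ref{lem:pos} gives
\[
|W^k(x,x)-1|\le\frac{n\epsilon}{\mu(x)}\le\frac\epsilon{\lambda_0^2},\qquad
|((\hat P^k-P)f)(x)|\le\frac\epsilon{\mu(x)}\sum_y|f(y)|
\le\frac\epsilon{\lambda_0^2}\|f\|_\mu .
\]
The total failure probability is at most $2(n+n^2+1+n^2)e^{-L}\le\delta$.
\end{proof}

\end{document}
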